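# What It Costs to Learn the Regressor and the Rejector Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with rejection (RwR), a regressor makes predictions and a rejector may defer an instance to a human at cost $c$. Li, Liu, Sun and Wang showed that the two can be learned one after the other under *weak realizability*, that is, when the regressor class contains the conditional mean. This paper determines what can be achieved without that condition by any method that reaches the rejector class through a black-box classification oracle. For every regressor class and every cost, we identify the minimax excess risk up to an additive $\varepsilon$. The upper and lower bounds differ in sample size by a factor depending only on $\varepsilon$, and in oracle calls by a polynomial in the sample size. A form of no-rejection learning attains this risk at all costs simultaneously. For $d$-dimensional linear regressors, rejectors of VC dimension $k$ and $Q$ oracle calls, the worst-case sample complexity is of order $dk/\log Q$, compared with $d+k$ for joint learning. For general classes, excess risk $c/2$ is always attainable with polynomial resources, and for one-hidden-layer networks this constant cannot be improved.

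## 1 Introduction

A system that can defer to a human needs a regressor and a rule for deciding when to trust it. Optimizing the two together is a nonconvex problem, so it is attractive to train each with existing tools. Once the regressor is fixed, for example, choosing the rejector is ordinary weighted classification.

Li et al. (2024) justify the simplest such scheme, *no-rejection learning*, which fits the regressor on all the data and decides afterwards where to reject. It is consistent under weak realizability. Without that condition, their bound contains the squared distance from the fitted regressor to the conditional mean, which need not vanish. They also show that alternating between the two components can stop at a suboptimal pair.

These results leave open whether the difficulty comes from particular procedures or from the separation itself. One could restart, reweight, boost, or train many rejectors on artificial labels. We ask how well the best of all such procedures performs, and whether no-rejection learning can match it.

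### 1.1 Our Contribution

We consider *decoupled* learners, which have unlimited access to the regressor class but reach the rejector class only through a weighted classification oracle. Our main result, Theorem 1, characterizes their minimax excess risk. It is the advantage over the Bayes rule that a rejector can gain by looking at the label without being caught by a limited number of tests of tolerance about $\sqrt{k/n}$.

The upper bound is attained by fitting one conditional distribution to the data, without knowing $c$, and thresholding its variance. Unlike plain least squares, this fit uses the oracle to find its own errors. In this extended sense, no-rejection learning is optimal among all decoupled methods.

We then evaluate the characterization. At fixed accuracy, separation costs only a constant factor in samples for kernel balls. For linear classes it turns the sum of the two dimensions into their product, up to a logarithm. For neural networks it leaves an excess risk of exactly $c/2$. A constant gap remains even when the classes contain a Bayes-optimal pair.

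### 1.2 Related Literature

**Learning with Rejection.** Zaoui et al. (2020) identify the optimal RwR pair and analyze plug-in rules. Cheng et al. (2023) propose surrogate losses, and Vasilyev et al. (2026) study the calibration step of no-rejection learning. For classification, Charusaie et al. (2022) compare staged and joint learning, and Mao et al. (2024) give consistency bounds for two-stage surrogates. These works analyze specified training schemes. Our lower bound allows arbitrary adaptive use of the oracle and arbitrary outputs.

**Separate Oracles.** In multi-group learning, Globus-Harris et al. (2022) and Deng et al. (2024) assume an oracle over pairs and note that alternation finds only local optima. Okoroafor (2026a) proves that implementing the pair oracle from separate oracles is NP-hard, and points out that this gives no lower bound for learning. Okoroafor (2026b) proves a black-box lower bound for multicalibration with a class containing a random code. We also use random decoys, but our bound applies to every given regressor class and has a matching upper bound.

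**Techniques.** The passage from tests to a hard prior follows statistical query theory (Feldman et al., 2017; Feldman, 2017). Our algorithm follows the outcome indistinguishability approach (Dwork et al., 2021; Gopalan et al., 2023). A direct application of that approach would search over regressor–rejector pairs, and we replace this search by a concave relaxation.

## 2 Problem Setup

The feature $X$ has a fixed nonatomic distribution $P_X$ on a standard Borel space. The target $Y\in[-1,1]$ has an arbitrary unknown conditional distribution, and $P$ denotes the joint law. The regressor class $\mathcal F$ consists of functions with values in $[-1,1]$. Let $H(\eta)<\infty$ be the logarithm of the size of its smallest $\eta$-net in $L^1(P_X)$. The rejector class $\mathcal G$ consists of $\{0,1\}$-valued functions, with $1$ meaning acceptance.

For $c\in(0,1]$, define the *gain* from accepting as $\gamma_f(x,y)=c-(f(x)-y)^2\in[-4,1]$. The loss and excess risk are
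$$
L_{\mathtt{RwR}}(f,r)=\mathbb E_P\big[r(X)(f(X)-Y)^2+(1-r(X))c\big]=c-\mathbb E_P[r\gamma_f],
$$
$$
\mathcal E_c(f,r)=L_{\mathtt{RwR}}(f,r)-\inf_{\mathcal F\times\mathcal G}L_{\mathtt{RwR}}.
$$

A *model* $M$ is a conditional law of $Y$ given $X$, with mean $f_M$ and variance $v_M$. We also write $M$ for its joint law with $P_X$. By the bias–variance decomposition, the best pair under $M$ is $(f_M,\mathbf 1\{v_M\le c\})$, with expected gain
$$V_c(M)=\mathbb E\,(c-v_M(X))_+.$$

**Definition 1 (Decoupled learning).** An oracle for $\mathcal G$ receives any finite list of points $x_i$ and real weights $w_i$. It returns some $g\in\mathcal G$ maximizing $\sum_iw_ig(x_i)$. A *decoupled learner* knows $\mathcal F$, $P_X$, $c$ and a bound $k$ on the VC dimension of $\mathcal G$. It receives $n$ i.i.d. samples, makes at most $Q$ adaptive oracle calls, and outputs any measurable pair $(\hat f,\hat r)$. Randomization and unlimited computation are allowed. The minimax excess risk is
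$$
R_c(n,Q,k)=\inf_{\text{learner}}\ \sup_{\mathcal G,\ \text{oracle},\ P}\ \mathbb E\,\mathcal E_c(\hat f,\hat r).
$$
A *no-rejection learner* is a decoupled learner that is not told $c$ and returns a model $M$. At cost $c$ it uses $(f_M,\mathbf 1\{v_M\le\bar c\})$, where $\bar c$ is $c$ rounded up to a fixed grid.

There are two natural benchmarks. Joint empirical minimization over a net of $\mathcal F$ and all of $\mathcal G$ has excess risk $O(\varepsilon)$ with $O((H(\varepsilon)+k)/\varepsilon^2)$ samples. Under weak realizability, least squares over the net followed by one oracle call does equally well, because the conditional mean is optimal for every rejector (Li et al., 2024).

Throughout, $C$ denotes a universal constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. We make the usual measurability assumptions on function classes and learners.

## 3 Minimax Risk beyond Weak Realizability

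### 3.1 Rejectors That Look at the Label

A *peeking rejector* is a function $s(x,y)\in[0,1]$. A *test* for a model $M$ is a function $\psi(x,y)$ with $\mathbb E_M[\psi\mid X]=0$ and $\mathbb E_M\psi^2\le1$. An honest rejector depends only on $x$, so it has zero correlation with every test.

**Definition 2 (Peeking value).** For $D$ tests and tolerance $\tau>0$, let
$$
\Omega_c(D,\tau)=\sup_M\ \inf_{\psi_1,\dots,\psi_D}\ \sup\Big\{\mathbb E_M[s\gamma_f]-V_c(M):\ f\in\mathcal F,\ \max_j|\mathbb E_M[s\psi_j]|\le\tau\Big\}.
$$

This quantity involves neither a rejector class nor an algorithm. It decreases in $D$, increases in $\tau$, and is $1$-Lipschitz in $c$.

**Proposition 1.**

(a) For fixed $M$, tests $\psi_j$ and $f$, the supremum of $\mathbb E_M[s\gamma_f]$ over the $s$ that pass the tests equals
$$\inf_{\theta\in\mathbb R^D}\Big\{\mathbb E_M\Big(\gamma_f-\sum_j\theta_j\psi_j\Big)_++\tau\|\theta\|_1\Big\}.$$

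(b) For any $\phi_1,\dots,\phi_D$ in the unit ball of $L^2(P_X)$,
$$\Omega_c(D+1,\tau)\le\tau+2\sup_{f\in\mathcal F}\inf_\theta\Big\{\Big\|f-\sum_j\theta_j\phi_j\Big\|_{L^1(P_X)}+\tau\|\theta\|_1\Big\}.$$

We can now state the main result.

**Theorem 1.** There is a universal constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $Q\ge1$, and suppose
$$
k\ge C\varepsilon^{-3}\log^3(nQ/\varepsilon),\qquad n\ge C\varepsilon^{-5}\big(k+H(\varepsilon/C)\big).\tag{1}
$$

(a) For every $c\in(0,1]$,
$$R_c(n,Q,k)\ \ge\ \Omega_c\Big(Qn^2,\ \sqrt{\tfrac{\varepsilon^3k}{Cn}}\Big)-\varepsilon.$$

(b) If $Q\ge n^2$, one no-rejection learner with $n$ samples and $Q$ calls satisfies, for every $\mathcal G$, oracle, $P$ and $c\in(0,1]$,
$$\mathbb E\,\mathcal E_c\ \le\ \Omega_c\Big(\lfloor Q/n^2\rfloor,\ \sqrt{\tfrac{Ck}{\varepsilon^7n}}\Big)+\varepsilon.$$

The first condition in (1) asks that $k$ be at least polylogarithmic in the resources. Up to powers of $\varepsilon$, the second is the sample size of the joint-learning benchmark. Both bounds have leading constant one, so they can be combined into a statement that does not mention $\Omega_c$.

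**Corollary 1.** Let $n'=\lceil C^2\varepsilon^{-10}n\rceil$ and $Q'=Q(nn')^2$, and suppose (1) holds for both $(n,Q)$ and $(n',Q')$. Then one no-rejection learner with $n'$ samples and $Q'$ calls has expected excess risk at most $R_c(n,Q,k)+2\varepsilon$ at every cost $c$.

Indeed, part (b) at $(n',Q')$ has as many tests as part (a) at $(n,Q)$, and no larger a tolerance.

### 3.2 Challenge of Decoupled Learning

The oracle reports only a maximizer. Among $2^k$ useless rejectors, some will correlate with a query at level about $\sqrt{k/n}$ by chance, and a useful rejector with smaller correlation stays invisible. The next proposition uses this effect to turn peeking rejectors into honest ones that the learner cannot find.

For a peeking rejector $s$, write $p_s(x)=\mathbb E_M[s\mid X=x]$ and $\rho_s=s-p_s$. For a prior $\mu$ and an event $S$, write $\rho_S=\mathbb E_\mu[\rho_s\mid S]$.

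**Proposition 2.** There is a universal constant $C_0$ with the following property. Let $0<\eta\le1/16$, $q\ge\max(Q,2)$ and $\eta^3k\ge C_0\log^2(2n)\log q$. Let $M$ be a model and $\mu$ a finitely supported prior on pairs $(f,s)$ with $f\in\mathcal F$. Suppose that

1. there are at most $2^{k/4}$ distinct functions $p_s$, each taking finitely many values in $[\eta,1-\eta]$;
2. $\mathbb E_M\rho_S^2\le\eta^3k/(C_0n)$ whenever $\mu(S)\ge1/q$.

Then
$$R_c(n,Q,k)\ge\mathbb E_\mu\mathbb E_M[s\gamma_f]-V_c(M)-30Q/q.$$
The hard instances have a pair $(f,s)$ from $\mu$ and a rejector $r\in\mathcal G$ such that
$$
P(dy\mid x)=\Big[r(x)\frac{s(x,y)}{p_s(x)}+(1-r(x))\frac{1-s(x,y)}{1-p_s(x)}\Big]M(dy\mid x).\tag{2}
$$

### 3.3 An Optimal No-Rejection Learner

Suppose some pair in $\mathcal F\times\mathcal G$ beats the plug-in rule of the current model $M$ by more than $\Omega_c$. We show that the oracle can then find a bounded function that distinguishes $M$ from $P$.

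Fix a small $\eta$, a model $M$ and a cost $c$. Choose tests within $\eta$ of the infimum in Definition 2. For each $f$ in a smallest $\eta$-net $\mathcal F_0\subseteq\mathcal F$, choose $\theta^f$ within $\eta$ of the infimum in Proposition 1(a). That infimum is at most $1$, so $\|\theta^f\|_1\le2/\tau$.

Next, set $\psi_j(x,\cdot)$ to zero wherever $\mathbb E_M[\psi_j^2\mid X=x]>\tau^{-2}$. The result is still a test, and it differs from the original by at most $\tau$ in $L^1(M)$. With these truncated tests, put $w_f=\sum_j\theta_j^f\psi_j$ and $b_f=(\gamma_f-w_f)_+$. The penalty $\tau\|\theta^f\|_1$ pays for the truncation, so
$$\mathbb E_Mb_f\le V_c(M)+\Omega_c(D,\tau)+2\eta.\tag{3}$$
Define
$$
\mathcal U_c=\operatorname{conv}\{b_f:f\in\mathcal F_0\}+\frac2\tau\operatorname{conv}\{\pm g\psi_j:g\in\mathcal G,\ j\le D\}.
$$
The regressor and the rejector occur in different summands. A weighted sum of function values can therefore be maximized over $\mathcal U_c$ with $2D$ oracle calls.

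Let $\pi_c=\mathbf 1\{v_M\le c\}\gamma_{f_M}$ be the gain of the plug-in rule, and let $\operatorname{clip}$ denote projection onto $[-4,1]$.

**Algorithm 1 (No-rejection learning with an oracle).** Take $1/\eta$ to be an integer. Round the labels to multiples of $\eta$, and split the data into $T=\eta^{-3}$ batches of size $n_0=\lfloor n/T\rfloor$. For $t=1,\dots,T$:

1. Let $M_t(\cdot\mid x)$ be the law on the label grid proportional to $\exp\big(\eta\sum_{t'<t}a_{t'}(x,y)\big)$, mixed with weight $\eta$ with the uniform law.
2. For each $(X_i,Y_i)$ in batch $t$, draw $Y_i'\sim M_t(\cdot\mid X_i)$.
3. For each $c\in\{\eta,2\eta,\dots,1\}$, form $\mathcal U_c$ and $\pi_c$ from $M_t$. Find $\hat u_c\in\mathcal U_c$ maximizing, to within $C\eta$, the concave function
$$J(u)=\frac1{n_0}\sum_i\big[\min\{u(X_i,Y_i),1\}-\max\{u(X_i,Y_i'),-4\}\big].$$
4. Among the functions $h_c=\operatorname{clip}(\hat u_c)-\pi_c$, let $a_t$ maximize $\sum_i[h_c(X_i,Y_i)-h_c(X_i,Y_i')]$.

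Output $M_t$ for a uniformly random $t$.

## 4 The Price of Separation for Concrete Classes

### 4.1 Sample Size and Limiting Risk

Let $\mathcal F_d^{\mathrm{step}}$ consist of the $[-1,1]$-valued functions that are constant on each part of a fixed partition into $d$ sets of equal probability. This is linear regression on one categorical feature.

**Theorem 2.** Fix $0<\varepsilon\le1/2$ and suppose $k\ge C_\varepsilon\log^3(2nQ)$. The following hold for every $c\in(0,1]$, with $R_c=R_c(n,Q,k)$.

(a) *Linear classes.* If $\mathcal F$ lies in a $d$-dimensional linear space, $Q\ge n^6$ and $n\ge C_\varepsilon k(1+d/\log Q)$, then $R_c\le\varepsilon$. For $\mathcal F_d^{\mathrm{step}}$, we have $R_c\ge c/2-\varepsilon$ whenever $n\le dk/(C_\varepsilon\log 2Q)$.

(b) *Kernel classes.* If $\mathcal F$ is the unit ball of a separable reproducing kernel Hilbert space with kernel bounded by $1$, then $R_c\le\varepsilon$ whenever $n\ge C_\varepsilon k$ and $Q\ge n^3$.

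(c) *All classes.* For every $\mathcal F$, we have $R_c\le c/2+\varepsilon$ whenever $n\ge C_\varepsilon(k+H(\varepsilon/C))$ and $Q\ge n^3$.

(d) *Rich classes.* If $\mathcal F$ contains $2^d$ orthogonal $\{\pm1\}$-valued functions, then $R_c\ge c/2-\varepsilon$ whenever $nQ\le2^d$.

For an example of (d), let $X$ be uniform on $\{\pm1\}^d\times[0,1]$. Clipped ReLU networks with one hidden layer of width $O(d)$ represent every parity of the first $d$ coordinates. With $k$ of order $d^3$, joint learning needs polynomially many samples. By (c) and (d), decoupled learning reaches $c/2+\varepsilon$ with polynomial resources and needs exponential resources to go below $c/2-\varepsilon$.

### 4.2 Relaxing Weak Realizability

Predictions on rejected instances are never used, so one might hope that $\mathcal F$ only has to be correct where the Bayes rule accepts. One might also hope to remove the squared approximation error from the bound of Li et al. (2024) when competing with the best pair in the classes. Neither is possible at the sample size of joint learning.

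**Proposition 3.** Let $\mathcal F=\mathcal F_d^{\mathrm{step}}$ and consider any decoupled learner.

(a) Let $c\le3/4$, $k\ge C_\varepsilon\log^3(2nQ)$ and $n\le dk/(C_\varepsilon\log2Q)$. The learner has expected excess risk at least $c/3-\varepsilon$ on some instance for which $\mathcal F\times\mathcal G$ contains a Bayes-optimal pair.

(b) Let $c=1$, $0<\delta\le1$, $k\ge C\log^3(2nQ/\delta)$ and $n\le dk/(C\delta^2\log(2Q/\delta))$. The learner has expected excess risk at least $\delta^2/4$ on some instance whose conditional mean is uniformly within $\delta$ of a member of $\mathcal F$.

## 5 Conclusion

Without weak realizability, the risk of learning the regressor and the rejector separately is determined by the peeking value of the regressor class. A single fitted model attains this value at every cost.

The lower bounds concern methods that work for every rejector class through an oracle. They do not exclude algorithms that exploit the parametrization of a particular class. The upper bound counts samples and oracle calls rather than running time, and its output need not lie in $\mathcal F\times\mathcal G$. We have not optimized the powers of $\varepsilon$.

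## A Auxiliary Lemmas

The first lemma is a standard PAC-Bayes inequality.

**Lemma 1.** Let $Z_1,\dots,Z_n$ be i.i.d. with law $\nu$. Let $A_\xi$ be events indexed by a parameter with prior $\pi$, and put $N_\xi=\#\{i:Z_i\in A_\xi\}$. Each of the following holds with probability at least $1-\delta$, simultaneously for all distributions $\pi'$:
$$\mathbb E_{\pi'}[N_\xi-2n\nu(A_\xi)]\le\mathrm{KL}(\pi'\|\pi)+\log(1/\delta),\tag{4}$$
$$\mathbb E_{\pi'}[n\nu(A_\xi)/2-N_\xi]\le\mathrm{KL}(\pi'\|\pi)+\log(1/\delta).\tag{5}$$

*Proof.* For fixed $\xi$, the exponential of either bracket has expectation at most $1$, by the binomial moment generating function. Integrate over $\pi$, then apply Markov's inequality and the Donsker–Varadhan formula. ∎

The next lemma controls queries that depend on the sample. Its multiscale sampling argument is similar to that of Haviv and Regev (2016).

**Lemma 2.** Let $\mu$ be a finitely supported prior on functions $|\rho|\le1$, let $q\ge2$, and let $Z_1,\dots,Z_n$ be i.i.d. With probability at least $1-1/q$, every $S$ with $\mu(S)\ge1/q$ satisfies
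$$\sum_{i=1}^n\rho_S(Z_i)^2\le Cn\,\mathbb E\rho_S^2+C\log^2(2n)\log q.$$

*Proof.* Let $L=\lceil\log_2 2n\rceil$. Fix $\theta\in\{2^{-1},\dots,2^{-L}\}$ and put $m=\lceil32\theta^{-2}\log2n\rceil$. For $\xi=(\rho_1,\dots,\rho_m)$, let $A_\xi=\{|m^{-1}\sum_j\rho_j|\ge3\theta/4\}$.

Apply (4) with $\delta=1/(qL)$, $\pi=\mu^m$ and $\pi'=\mu(\cdot\mid S)^m$. The divergence is at most $m\log q$. By Hoeffding's inequality, at each point the average is within $\theta/4$ of $\rho_S$ with $\pi'$-probability at least $1-1/n$. Hence
$$\#\{i:|\rho_S(Z_i)|\ge\theta\}\le2n\,\mathbb P(|\rho_S|\ge\theta/2)+m\log q+\log(qL)+3.$$
Take a union bound over $\theta$, multiply by $4\theta^2$, and sum. The claim follows because, for $|u|\le1$,
$$u^2\le4^{-L}+\sum_\theta4\theta^2\mathbf 1\{|u|\ge\theta\},\qquad\sum_\theta\theta^2\mathbf 1\{|u|\ge\theta/2\}\le6u^2.\qquad∎$$

**Lemma 3.** Let $\mathcal R$ be a subset of the unit ball $B$ of a Hilbert space. Let $0<\tau\le1$, $q\ge1$, $D\ge2$ and $D/\log D\ge Cq/\tau^3$. Suppose that for all $\psi_1,\dots,\psi_D\in B$, some $\rho\in\mathcal R$ has $\max_j|\langle\rho,\psi_j\rangle|\le\tau$. Then some prior $\mu$ on at most $Cq^2/\tau^2$ points of $\mathcal R$ satisfies $\|\rho_S\|\le3\tau$ whenever $\mu(S)\ge1/q$.

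*Proof.* The weakly open sets $\{\max_j|\langle\rho,\psi_j\rangle|<1.1\tau\}$, for $\rho\in\mathcal R$, cover the weakly compact set $B^D$. We may therefore take $\mathcal R$ finite, with $1.1\tau$ in the hypothesis, and work in its span.

Put $a=\tau/(2q)$. We claim that some prior $\mu_0$ has $\mu_0(\langle\rho,\psi\rangle\ge2\tau)\le a$ for all $\psi\in B$. Otherwise, the finite minimax theorem gives a distribution $\nu$ on $B$ with $\nu(\langle\rho,\psi\rangle\ge2\tau)>a$ for all $\rho\in\mathcal R$.

To rule this out, we use the Gaussian argument of Langford and Shawe-Taylor (2002). Set $\lambda=5\sqrt{\log D}/\tau$, $A_\xi=\{\psi:\langle\xi,\psi\rangle\ge1.5\lambda\tau\}$ and $\pi=N(0,I)$. Choose a sample $\psi_1,\dots,\psi_D$ from $\nu$ on which (5) holds with $\delta=1/2$. Take the $\rho$ supplied by the hypothesis, and let $\pi'=N(\lambda\rho,I)$. Then $\mathbb E_{\pi'}N_\xi\le1$ by the Gaussian tail bound, and $\mathbb E_{\pi'}\nu(A_\xi)\ge a/2$. Thus $Da/4\le1+\lambda^2/2+\log2$, contradicting the assumption on $D$.

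The claim gives $\mathbb E_{\mu_0}(\langle\rho,\psi\rangle-2\tau)_+\le a$ for all $\psi\in B$. Replace $\mu_0$ by the empirical law of $N=\lceil4/a^2\rceil$ independent draws. By symmetrization and contraction, the supremum over $\psi$ increases by at most $2/\sqrt N\le a$ in expectation. Some realization $\mu$ therefore has
$$\sup_{\psi\in B}\mathbb E_\mu(\langle\rho,\psi\rangle-2\tau)_+\le\tau/q.$$
If $\mu(S)\ge1/q$, this gives $\langle\rho_S,\psi\rangle\le3\tau$ for all $\psi\in B$. ∎

The last lemma splits a query into large and small weights, as in Montgomery-Smith (1990). It is essential that the two resulting vectors do not depend on $p$.

**Lemma 4.** Let $w\in\mathbb R^N$, $1\le m\le N$, $0<\eta\le1/16$ and $\kappa=\eta\sqrt m/2$. There are vectors $v',v''$ of norm at most $1$, depending only on $w$ and $m$, with the following property. For each $p\in[\eta,1-\eta]^N$, there is a number $b(w,p)$ such that

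(i) if $r\in\{0,1\}^N$ has $\langle v',r-p\rangle\le\kappa$ and $\langle v'',r-p\rangle\le\kappa$, then $\langle w,r\rangle\le b(w,p)$;

(ii) a vector $g$ of independent Bernoulli$(p_j)$ entries has $\langle w,g\rangle\ge b(w,p)$ with probability at least $\eta^{6m}$.

*Proof.* By complementing coordinates, assume $w\ge0$. Let $I$ index the $m$ largest weights, and let $w''$ be $w$ with these weights set to zero. Put $v'=\mathbf 1_I/\sqrt m$ and $v''=w''/\|w''\|_2$, with $v''=0$ if $w''=0$. Define
$$
\zeta=\begin{cases}\kappa v''&\text{if }\|w''\|_2>\sqrt m\,\|w''\|_\infty,\\0&\text{otherwise,}\end{cases}
\qquad b(w,p)=\sum_{j\in I}w_j+\langle w'',p+\zeta\rangle.
$$
In both cases, $\|\zeta\|_\infty\le\eta/2$ and $\|\zeta\|_2\le\kappa$.

Part (i) is immediate in the first case. In the second, the condition on $v'$ forces at least $\eta m/2$ zeros of $r$ in $I$. They lower the score by at least $(\eta m/2)\|w''\|_\infty\ge\kappa\|w''\|_2$, which offsets $\langle w'',r-p\rangle$.

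For (ii), all entries in $I$ equal one with probability at least $\eta^m$. For the other entries, first change the means to $p+\zeta$. Their variances are then at least $\eta/4$, so the centered sum $W=\langle w'',g-p-\zeta\rangle$ has $\mathbb EW^4\le(4/\eta)(\mathbb EW^2)^2$. Unless $W\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(W\ge0)\ge\frac{(\mathbb E|W|)^2}{4\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\mathbb EW^4}\ge\frac\eta{16}.$$
The likelihood ratio for the change of means has second moment
$$\prod_j\Big(1+\frac{\zeta_j^2}{p_j(1-p_j)}\Big)\le e^{\eta m/2}.$$
By Cauchy–Schwarz, the event $W\ge0$ has probability at least $(\eta/16)^2e^{-\eta m/2}$ under the original means. Multiplying by $\eta^m$ gives at least $\eta^{6m}$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 1

For (a), the constrained supremum is
$$\sup_{0\le s\le1}\inf_\theta\Big\{\mathbb E_M\Big[s\Big(\gamma_f-\sum_j\theta_j\psi_j\Big)\Big]+\tau\|\theta\|_1\Big\}.$$
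The set of $s$ is convex and weakly compact in $L^2(M)$. Exchange the supremum and infimum by Sion's theorem, and maximize over $s$ pointwise.

For (b), use the tests $\phi_j(x)(y-f_M(x))$ and $\psi_0=\mathbb E_M[Y^2\mid X=x]-y^2$. We have
$$\gamma_f=\mathbb E_M[\gamma_f\mid X]+2f(X)(Y-f_M(X))+\psi_0.$$
Multiply by an $s$ that passes the tests and take expectations. The first term contributes at most $V_c(M)$ and the last at most $\tau$. Since $\mathbb E_M[|Y-f_M|\mid X]\le1$, the middle term contributes at most $2\|f-\sum_j\theta_j\phi_j\|_{L^1}+2\tau\|\theta\|_1$ for any $\theta$. ∎

### B.2 Proof of Proposition 2

We bound the average risk over random instances, so we may fix the learner's random seed. We may also clip its regressor to $[-1,1]$. Set $m=\lfloor k/(24\log_2(1/\eta))\rfloor$ and $\kappa=\eta\sqrt m/2$. For large $C_0$,
$$\eta^{6m}\ge2^{-k/4},\qquad\kappa^2\ge\eta^3k/C,\qquad e^{-\kappa^2/2}\le1/q,\qquad Q\le q\le2^{k/8}.$$

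**The instance.** Partition the feature space into finitely many cells of probability at most $\beta\le1/m$, with every $p_s$ constant on each cell. We will let $\beta\to0$. Identify functions that are constant on cells with vectors. On such functions, an oracle query acts as a vector $w$.

For each distinct $p$ among the $p_s$, draw $K=\lceil2^{k/2}\rceil$ *decoys* with independent Bernoulli$(p_j)$ entries. Independently, draw $(f,s)\sim\mu$ and then $r$ with independent Bernoulli entries of mean $p_s$. Define $P$ by (2). Let $\mathcal G$ list the decoys followed by $r$, and let the oracle return the first maximizer. Since $|\mathcal G|\le2^k$, its VC dimension is at most $k$. Averaging over the instance gives
$$\mathbb E\,\mathbb E_P[r\gamma_f]=\mathbb E_\mu\mathbb E_M[s\gamma_f].\tag{6}$$

The *decoy run* is the learner's execution on the same sample with $r$ removed from the list. We show that it usually coincides with the real run.

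**Some decoy always scores well.** Condition on the sample, which is independent of the decoys. Fix a sequence of fewer than $Q$ decoy indices. Supplying those decoys as answers determines the next query $w$, which is independent of all other decoys. By Lemma 4(ii), for each $p$ the probability that no decoy scores at least $b(w,p)$ is at most $\exp(-(K-Q)2^{-k/4})$.

There are at most $2^{kQ}$ index sequences and $2^{k/4}$ choices of $p$. As $Q\le q\le2^{k/8}$ and $k$ is large, the total failure probability is at most $1/q$. Outside this event, every query $w$ of the decoy run receives an answer with score at least $\max_pb(w,p)$.

**The rejector $r$ rarely scores better.** Except with probability $n^2\beta$, the sample points $Z_i=(X_i,Y_i)$ lie in distinct cells $j(i)$. By (2), given $s$ and $X_i=x$, the joint law of $(r_{j(i)},Y_i)$ puts mass $s(x,y)M(dy\mid x)$ on $(1,dy)$ and $(1-s(x,y))M(dy\mid x)$ on $(0,dy)$.

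On the event of distinct cells, the experiment can therefore be generated in another order. First draw the sample from $M^n$ and complete the decoy run. Then draw $(f,s)\sim\mu$ independently. Finally draw independent entries $r_j$, with mean $s(Z_i)$ at $j=j(i)$ and mean $p_s$ elsewhere.

By Lemma 2 and assumption 2, except with probability $1/q$,
$$\sum_i\rho_S(Z_i)^2\le\kappa^2/4\quad\text{whenever }\mu(S)\ge1/q.\tag{7}$$
Let $v$ be one of the at most $2Q$ vectors that Lemma 4 assigns to the queries of the decoy run. Given $s$, the conditional mean of $\langle v,r-p_s\rangle$ is $\sum_iv_{j(i)}\rho_s(Z_i)$. The set $S$ on which this mean exceeds $\kappa/2$ has $\mu(S)<1/q$. Otherwise, averaging over $S$ and applying Cauchy–Schwarz would contradict (7).

By Hoeffding's inequality, $\langle v,r-p_s\rangle$ exceeds its conditional mean by more than $\kappa/2$ with probability at most $e^{-\kappa^2/2}\le1/q$. Apply Lemma 4(i) and a union bound. With probability at least $1-6Q/q-n^2\beta$, the rejector $r$ never strictly beats the best decoy on a query of the decoy run. By induction over the queries, the two runs then coincide.

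**The decoy run gains almost nothing beyond $V_c(M)$.** Let $\varphi=\hat r\gamma_{\hat f}$ be the gain of its output. By (2),
$$\mathbb E_P\varphi=\mathbb E_M\varphi+\mathbb E_X[(r-p_s)(X)\,e(X)],$$
where $e(x)$ is the difference between the means of $\varphi(x,\cdot)$ under the two conditional laws in (2). In particular, $|e|\le5$.

The first term is at most $V_c(M)$. Given $s$, the sample and the decoys, $e$ is fixed and $r-p_s$ has mean zero on unsampled cells. The second term therefore has expectation at most $5n\beta$.

Gains lie in $[-4,1]$, so the real run has expected gain at most
$$V_c(M)+5n\beta+5(6Q/q+n^2\beta).$$
Compare this with (6) and let $\beta\to0$. ∎

### B.3 Proof of Theorem 1(a)

Set $\eta=\varepsilon/100$, $q=\lceil100Q/\varepsilon\rceil$, $D=Qn^2$ and $\tau^2=\varepsilon^3k/(Cn)$. By (1), we have $n^{-1/2}\le\tau\le1$ and $\varepsilon^{-1}\log(nQ)\le(n/C)^{1/3}$. Hence $D$ satisfies the size condition of Lemma 3 when $C$ is large.

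Take $\alpha<\Omega_c(D,\tau)$. There is a model $M$ for which every choice of $D$ tests is passed by some pair $(f,s)$ with $\mathbb E_M[s\gamma_f]>V_c(M)+\alpha$. The tests form the unit ball of the Hilbert space
$$\{\psi\in L^2(M):\mathbb E_M[\psi\mid X]=0\},$$
and $\mathbb E_M[s\psi]=\langle\rho_s,\psi\rangle$. Lemma 3 gives a prior on $O(q^2n)$ such pairs with $\|\rho_S\|\le3\tau$ whenever $\mu(S)\ge1/q$. By (1), its support has size at most $2^{k/4}$.

Replace each $s$ by $(1-4\eta)s+2\eta+e_s(x)$, where $e_s(x)\in[0,\eta)$ makes the conditional mean a multiple of $\eta$. The new function takes values in $[\eta,1-\eta]$. The replacement multiplies $\rho_s$ by $1-4\eta$ and changes the gain by at most $12\eta$.

All assumptions of Proposition 2 now hold, so
$$R_c(n,Q,k)\ge\alpha-12\eta-30Q/q\ge\alpha-\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 1(b)

Run Algorithm 1 with $\eta$ a sufficiently small constant multiple of $\varepsilon$, $D=\lfloor Q/n^2\rfloor$ and $\tau^2=k/(\eta^4n_0)$. When the constant in (1) is large, $\tau$ is at most the tolerance in the theorem, and
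$$n_0\ge(k+H(\eta))/\eta^2,\qquad\log(D/\eta)\le k.$$
Rounding the labels and the cost, and replacing $\mathcal F$ by $\mathcal F_0$, changes the excess risk by $O(\eta)$. Rounding the cost changes $\Omega_c$ by at most $\eta$. We therefore work with the rounded problem.

Fix a round, condition on the past, and write $M=M_t$.

**Uniform convergence.** Every grid label has conditional probability at least $\eta^2/3$ under $M$. Each truncated test therefore satisfies $|\psi|\le2/(\eta\tau)$ and has second moment at most $3/\eta^2$ under both $P$ and $M$.

There are at most $D/\eta$ tests over all costs. On either the real or the synthetic sample, let $B$ be their largest empirical $L^2$ norm. The exponential moment bound for bounded nonnegative variables gives
$$\mathbb EB^2\le\frac6{\eta^2}+\frac{4\log(D/\eta)}{\eta^2\tau^2n_0}\le\frac C{\eta^2}.$$

A class of VC dimension $k$ has $\delta$-covers of size $(C/\delta)^{Ck}$ in $L^2$ of any probability measure (Haussler, 1995). Apply this to the empirical measure weighted by $\psi^2$, for each test. Dudley's inequality then bounds the expected Rademacher complexity of all the functions $\pm g\psi$, with $g\in\mathcal G\cup\{1\}$, by $C\eta^{-1}\sqrt{k/n_0}$. After multiplication by $2/\tau$, this is $O(\eta)$.

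The bounded functions $\gamma_f$, over $f\in\mathcal F_0$ and all grid costs, also have complexity $O(\eta)$ by the finite-class bound. By contraction, so do the $b_f$, and hence so do $\bigcup_c\mathcal U_c$ and its clipped version.

Let $\xi$ be the largest absolute deviation of an empirical mean from its expectation, on either sample, over all $\pi_c$ and all $u$ and $\operatorname{clip}(u)$ with $u\in\bigcup_c\mathcal U_c$. Symmetrization gives $\mathbb E\xi\le C\eta$.

**Excess risk yields a distinguishing function.** Write $\Delta(u)=\mathbb E_Pu-\mathbb E_Mu$, and let $\hat\Delta$ be its empirical version. For $f\in\mathcal F_0$ and $g\in\mathcal G$, the function $u^*=b_f+gw_f$ belongs to $\mathcal U_c$ and satisfies
$$u^*\ge g\gamma_f\ge-4,\qquad\mathbb E_Mu^*=\mathbb E_Mb_f.$$
The equality holds because $g$ depends only on $x$. Since also $g\gamma_f\le1$,
$$J(u^*)\ge\mathbb E_P[g\gamma_f]-\mathbb E_Mb_f-2\xi.$$
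For every $u$, we have $J(u)\le\hat\Delta(\operatorname{clip}u)$. Using (3) and $\mathbb E_M\pi_c=V_c(M)$, we obtain
$$\hat\Delta(h_c)\ge\mathbb E_P[g\gamma_f]-\mathbb E_P\pi_c-\Omega_c(D,\tau)-4\xi-C\eta.$$
Take the supremum over $f$ and $g$, and write $\mathcal E_c(M_t)$ for the excess risk of the plug-in rule. By the choice of $a_t$,
$$\max_c\{\mathcal E_c(M_t)-\Omega_c(D,\tau)\}\le\Delta(a_t)+8\xi+C\eta.\tag{8}$$

**Summing over rounds.** At each $x$, step 1 runs exponential weights over at most $3/\eta$ labels, with gains $a_t(x,\cdot)\in[-5,5]$ and learning rate $\eta$. Its regret against the distribution $P(\cdot\mid x)$ is at most $\eta^{-1}\log(3/\eta)+13\eta T$. Mixing with the uniform law adds at most $10\eta T$. Integrating over $x$ gives
$$\frac1T\sum_t\big(\mathbb E_Pa_t-\mathbb E_{M_t}a_t\big)\le C\eta.$$
Averaging (8) over $t$ and taking expectations proves the risk bound.

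**Oracle calls.** The two piecewise linear functions in $J$ can be approximated within $\eta$ by concave functions with $1/\eta$-Lipschitz derivatives. Every $u\in\mathcal U_c$ has
$$|u|\le1+8/(\eta\tau^2)\le1+8\eta^6n.$$
For a concave objective with $\Lambda$-Lipschitz gradient on a convex set of diameter $B_0$, Frank–Wolfe has error $O(\Lambda B_0^2/I)$ after $I$ linear maximizations (Jaggi, 2013). In the empirical norm, $I=C\eta^{-2}(1+\eta^6n)^2$ therefore suffices. The iterates are explicit combinations of oracle answers and known functions, so they are defined off the sample as well.

Over all rounds and costs, the number of calls is at most
$$2DIT/\eta\le CD(\eta^{-6}+\eta^6n^2)\le Dn^2\le Q.\qquad∎$$

## C Proofs of Section 4

### C.1 Proof of Theorem 2

For the upper bounds, we bound $\Omega_c$ and apply Theorem 1(b) with a small constant multiple of $\varepsilon$.

**Upper bound in (a).** Split an orthonormal basis of the linear space into at most $\lceil d/\ell\rceil$ blocks of size at most $\ell=\lfloor\frac12\log_5Q\rfloor$. In the span of each block, take a $1/2$-net of the unit sphere with at most $5^\ell$ points. Its convex hull contains the ball of radius $1/2$.

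Since $\|f\|_{L^2}\le1$, every $f\in\mathcal F$ is a combination of these points with $\|\theta\|_1\le2\sqrt{\lceil d/\ell\rceil}$. Proposition 1(b) gives
$$\Omega_c(d5^\ell+1,\tau)\le5\tau\sqrt{\lceil d/\ell\rceil}.$$
As $k\ge\log Q$, the assumptions imply $n\ge C_\varepsilon d$ and $d5^\ell+1\le n\sqrt Q\le Q/n^2$. Also $H(\eta)\le d\log(C/\eta)$. Thus (1) holds, and the displayed bound is at most $\varepsilon/2$ at the tolerance of Theorem 1(b).

**Part (b).** Let $(\lambda_j,\phi_j)$ be the eigenpairs of the kernel operator on $L^2(P_X)$, in decreasing order, so that $\sum_j\lambda_j\le1$. Every $f\in\mathcal F$ equals $\sum_j\omega_j\sqrt{\lambda_j}\phi_j$ with $\|\omega\|_2\le1$. These coefficients have $\ell_1$ norm at most $1$, and truncation after $D$ terms has $L^2$ error at most $D^{-1/2}$. Hence $H(\eta)$ is bounded in terms of $\eta$ alone, and Proposition 1(b) gives $\Omega_c(D+1,\tau)\le3\tau+2D^{-1/2}$.

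**Part (c).** It suffices to show that $\Omega_c(D,\tau)\le c/2+12\tau$ when $\tau\le1$ and $D/\log D\ge C\tau^{-3}$.

Take $\alpha<\Omega_c(D,\tau)$. As in Appendix B.3, Lemma 3 with $q=1$ gives a model $M$ and a prior $\mu$ on pairs of gain greater than $V_c(M)+\alpha$. Moreover, $z=\mathbb E_\mu s$ and $\bar z=\mathbb E_M[z\mid X]$ satisfy $\|z-\bar z\|_{L^2(M)}\le3\tau$.

Let $m(x)$ be a median of $f(x)$ under $\mu$. For every $y$, the event $|f(x)-y|\ge|m(x)-y|$ has $\mu$-probability at least $1/2$. Therefore
$$\mathbb E_\mu[s\gamma_f]\le cz-(z-\tfrac12)_+(m(x)-y)^2.$$
The right side is $4$-Lipschitz in $z$, so replacing $z$ by $\bar z$ changes its expectation by at most $12\tau$. After this replacement, its conditional expectation given $X$ is at most
$$c\bar z-(\bar z-\tfrac12)_+v_M\le c/2+(c-v_M)_+.$$
Integrating gives $\alpha\le c/2+12\tau$.

**Lower bounds in (a) and (d).** Let $M$ make $Y$ a uniform sign, so that $V_c(M)=0$. For a $\{\pm1\}$-valued $f$, take $s=(1+yf(x))/2$. Then
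$$p_s=1/2,\qquad\rho_s=yf/2,\qquad\mathbb E_M[s\gamma_f]=c/2.$$
Put $\eta=1/16$, $q=\lceil60Q/\varepsilon\rceil$ and $f_S=\mathbb E_\mu[f\mid S]$.

For (a), let $\mu$ be uniform on the $2^d$ sign patterns in $\mathcal F_d^{\mathrm{step}}$. If $\mu(S)\ge1/q$, subadditivity of entropy and Pinsker's inequality give
$$\|f_S\|_{L^2}^2\le\frac{2\,\mathrm{KL}(\mu(\cdot\mid S)\,\|\,\mu)}d\le\frac{2\log q}d.\tag{9}$$
For (d), let $\mu$ be uniform on the orthogonal functions. Then $\|f_S\|_{L^2}^2=1/|S|\le q2^{-d}$.

In both cases, the stated restrictions on $n$, $Q$ and $k$ imply the assumptions of Proposition 2, which gives $R_c\ge c/2-\varepsilon$. ∎

### C.2 Proof of Proposition 3

Keep $M$, $\eta=1/16$ and the uniformly random sign pattern $f$ from the preceding proof.

For (a), use $s=(1+yf)/3$. It has $p_s=1/3$ and gain $c/3$. Under (2), $Y=f(X)$ wherever $r=1$. Wherever $r=0$, the label equals $f(X)$ with probability $1/4$, so its conditional variance is $3/4\ge c$. Thus $(f,r)$ is Bayes optimal. Apply (9) and Proposition 2 with $q=\lceil60Q/\varepsilon\rceil$.

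For (b), use the regressor $\delta f$ and $s=(1+\delta yf)/2$. At $c=1$, the gain is
$$\mathbb E_M\Big[\frac{1+\delta Yf}{2}\,(2\delta Yf-\delta^2)\Big]=\frac{\delta^2}2.$$
Under (2), the conditional mean is $\delta f(2r-1)$, which is uniformly within $\delta$ of $0\in\mathcal F$. By (9), $\mathbb E_M\rho_S^2\le\delta^2\log q/(2d)$ whenever $\mu(S)\ge1/q$. Proposition 2 with $q=\lceil240Q/\delta^2\rceil$ gives a lower bound of $3\delta^2/8>\delta^2/4$. ∎
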